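\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,pifont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\def\HX{{\mathcal H}_{\mathsf X}}
\def\HA{{\mathcal H}_{\mathsf A}}
\def\N{{\mathcal N}}
\def\D{{\mathcal D}}
\def\T{{\mathcal T}}
\def\Y{{\mathcal Y}}
\def\E{\mathbb{E}}
\def\rP{\mathbb{P}}
\def\R{\mathbb{R}}
\def\rC{\mathbb{C}}
\def\eps{\varepsilon}
\def\bgamma{{\boldsymbol\gamma}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Finite-State Models of Quantum Markov Decision Processes:\\ Lower Bounds, Sharp Exponents for Unital Dynamics,\\ and Classes of Policies}
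\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study how many states a classical Markov decision process needs in order to reproduce, within $\eps$, the normalized cost of every Markov policy of a $d$-dimensional quantum Markov decision process from every initial state. Costs lie in $[0,1]$ in both processes. Deterministic quantization, as used by Saldi, Sanjari, and Y\"uksel, can require $\exp(\Omega(d^2))$ states for small $\eps$. We determine how far this can be improved when the controlled dynamics are unital. If the discount factor satisfies $\beta^k<2\eps<\beta^{k-1}$, the worst-case number of states is $\exp(\Theta(d^{1-1/(2k)}))$ as $d\to\infty$. This extends the known $\Theta(\sqrt d)$ cost of simulating one quantum message to any fixed number of stages. For arbitrary dynamics, we prove a weaker upper bound that is still $\exp(o(d))$. Finally, we consider classical-state-preserving closed-loop policies over a fixed horizon $T$, for sufficiently small $\eps$ and for action spaces and environments of bounded dimension. For this class, the logarithm of the worst-case number of states is $d^{1-1/(2\lceil T/2\rceil)}$ up to logarithmic factors.
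\end{abstract}

\section{Introduction}

In this paper, we ask how large a classical Markov decision process (MDP) must be if it is to stand in for a quantum one.

Quantum MDPs (q-MDPs) were formulated by Saldi, Sanjari, and Y\"uksel \cite{SSY}. Their states are density operators on a space of dimension $d$, and their Markov policies are sequences of quantum channels. By quantizing first the channels and then the states, the authors approximate every q-MDP by a finite classical MDP \cite[Theorems 4.1 and 4.2]{SSY}. They observe that the result may be far larger than the original system, and this is one of their reasons for introducing structured classes of policies. They do not determine how much of the increase is unavoidable, or whether the structured classes reduce it. The order-optimality results of \cite{SYL} concern finer and finer quantization of a fixed state space, and do not cover other kinds of finite models.

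The closest earlier results come from communication complexity. Suppose that one party knows a $d$-dimensional state and another knows a two-outcome measurement. To estimate the outcome probability to constant accuracy, a classical message of $O(\sqrt d)$ bits is sufficient \cite{Raz}, and $\Omega(\sqrt d)$ bits are necessary \cite{GKKRW}; see also \cite{GS}. This is the one-stage case of our problem. More demanding simulation tasks are studied in \cite{Mon,CSB}. With $k$ stages, the classical description passes through $k$ links, and each intermediate party must update it by a channel that only this party knows. To our knowledge, the order of the required message length was not known for any $k\ge2$.

Another related line of work concerns automata on inputs of unbounded length. There, probabilistic automata can require exponentially more states than quantum automata \cite{AF}. If only the sign of the deviation from a cutpoint has to be preserved, the cost is quadratic \cite{CW}. Neither result describes a fixed horizon or discount factor.

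The exponent $1-1/(2k)$ is familiar from the classical simulation of $k$-query quantum algorithms. The upper bound is due to \cite{AA,BGGS}, and the lower bound is due to \cite{BS,SSW}, following \cite{Tal}. A finite MDP reads each action in full and is limited only in what it retains, so query lower bounds do not apply to it directly. The communication bounds deduced in \cite{BS} use a gadget that raises the dimension of the quantum message to a large power, and hence do not give the exponent in terms of $d$.

Several of our tools are borrowed. The use of spherical harmonics for the vector-in-subspace problem comes from \cite{KR}. Hypercontractivity on compact groups via a Gaussian coupling was developed in \cite{EKLM} and applied to communication in \cite{AGL}. We prove the version that we need, which is an operator-norm bound valid also for degrees above $\sqrt d$. Our vector quantizer subsamples a Kashin representation, as in \cite{CKO}, and repeated unbiased sparsification appears in \cite{BGGS}. The hard distribution for closed-loop policies is a noisy version of that of \cite{Tal}, and its analysis is a one-way instance of the approach proposed in \cite{GSTW}.

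\subsection{Contributions}

\begin{itemize}
\item[\ding{43}] In Section~\ref{sec2}, we define finite-state $\eps$-models, which include the approximations of \cite{SSY}, and write $N_\eps$ for their least number of states. Proposition~\ref{det} shows that a deterministic quantizer can need $(8\eps)^{-(d^2-1)}$ states.
\item[\ding{43}] In Section~\ref{sec3}, we prove the main lower bound (see Theorem~\ref{lower}). For a closed system with unitary controls, $\ln N_\eps=\Omega(d^{1-1/(2k)})$ whenever the stages from time $k-1$ onward have total weight greater than $2\eps$.
\item[\ding{43}] In Section~\ref{sec4}, we construct randomized models of matching size for unital dynamics, and also for dynamics generated by an environment of dimension at most $d^{1/k}$ (see Theorem~\ref{upper}). Under discounting, the exponent jumps exactly at the accuracies $\beta^k/2$ (see Corollary~\ref{stair}). For arbitrary dynamics, our bounds match only when $k=1$.
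\item[\ding{43}] In Section~\ref{sec5}, we treat the policy classes of \cite{SSY}. With a large enough action space, open-loop policies already attain the lower bound (see Theorem~\ref{open}). With a bounded action space and environment, and for small $\eps$, the exponent for classical-state-preserving closed-loop policies increases only at every second stage (see Theorem~\ref{closed}).
\end{itemize}

Table~\ref{tab} collects the results for a finite horizon.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Policies & Assumption & Worst-case $\ln N_\eps$\\
\midrule
Classical & none & at most $\ln d$\\
Classical-state-preserving & $\N(I)\preceq bI$, $b$ fixed & $d^{1-1/(2\lceil T/2\rceil)}$ up to logarithms\\
Open-loop & unital dynamics, any $\dim\HA$ & $\Theta(d^{1-1/(2T)})$\\
Markov & unital dynamics & $\Theta(d^{1-1/(2T)})$\\
Markov & none & $\Omega(d^{1-1/(2T)})$ and $O(d^{1-1/(2\cdot3^{T-1})})$\\
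\bottomrule
\end{tabular}
\caption{Size of the smallest $\eps$-model as $d\to\infty$, for a fixed horizon $T$ and a fixed $\eps$ that is sufficiently small in terms of $T$.}
\label{tab}
\end{table}

\section{Finite-State Models of Quantum Markov Decision Processes}\label{sec2}

In this section, we recall q-MDPs and specify what a classical approximation is required to do. For operators, $\|\cdot\|$, $\|\cdot\|_1$, and $\|\cdot\|_2$ denote the operator, trace, and Hilbert--Schmidt norms. For functions, $\|\cdot\|_q$ is the $L^q$ norm under the relevant probability measure.

\subsection{Quantum Markov Decision Processes}

A q-MDP consists of finite-dimensional Hilbert spaces $\HX$ and $\HA$, a quantum channel $\N$ from $\HX\otimes\HA$ to $\HX$, and a cost operator $c$ on $\HX\otimes\HA$. We put $d=\dim\HX\ge2$ and normalize so that $0\preceq c\preceq I$. Let $\Lambda$ be a Borel set of channels from $\HX$ to $\HX\otimes\HA$. A Markov policy $\bgamma=\{\gamma_t\}\subset\Lambda$ and an initial density operator $\rho_0\in\D(\HX)$ determine
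\[
\sigma_t=\gamma_t(\rho_t),\qquad \rho_{t+1}=\N(\sigma_t),\qquad
V(\bgamma,\rho_0)=\sum_{t\ge0}w_t\tr(c\,\sigma_t).
\]
Here the weights $w_t\ge0$ sum to one, and we write $W_k=\sum_{t\ge k}w_t$. The normalized discounted cost has $w_t=(1-\beta)\beta^t$ and $W_k=\beta^k$. The normalized cost over a horizon $T$ has $w_t=1/T$ for $t<T$.

For $\gamma\in\Lambda$, let $\Phi_\gamma=\N\circ\gamma$ and $c_\gamma=\gamma^\dagger(c)$, where $\gamma^\dagger$ is the adjoint map. Then $0\preceq c_\gamma\preceq I$. The dynamics are \emph{unital} if $\Phi_\gamma(I)=I$ for all $\gamma\in\Lambda$.

\subsection{Finite-State Models}

\begin{definition}
A \emph{finite-state model} is a classical MDP with a finite state space $\mathsf S$, action space $\Lambda$, transition kernel $p(\,\cdot\,|s,\gamma)$, and cost $\hat c:\mathsf S\times\Lambda\to[0,1]$, together with an encoding kernel $q(\,\cdot\,|\rho)$ from $\D(\HX)$ to $\mathsf S$. All of these are Borel. Let $s_0\sim q(\,\cdot\,|\rho_0)$ and $s_{t+1}\sim p(\,\cdot\,|s_t,\gamma_t)$. The model is an \emph{$\eps$-model} if
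\[
\Bigl|\sum_{t\ge0}w_t\,\E\,\hat c(s_t,\gamma_t)-V(\bgamma,\rho_0)\Bigr|\le\eps
\]
for every $\rho_0$ and every sequence $\bgamma\subset\Lambda$. The least $|\mathsf S|$ over all $\eps$-models is denoted by $N_\eps(\Lambda)$.
\end{definition}

The construction in \cite[Section 4]{SSY} is of this kind. It encodes $\rho_0$ by its nearest grid point. At each stage it draws a point of the current cell, applies $\Phi_{\gamma_t}$, and quantizes again. If the cells have trace-norm diameter at most $\eta$, then $\|s_t-\rho_t\|_1\le(2t+1)\eta$, because channels contract the trace norm. A fine enough grid therefore gives an $\eps$-model.

Accuracy for all policies is more than the theorems of \cite{SSY} state, although their construction provides it. Matching the optimal value alone would be trivial, since two absorbing states with costs $0$ and $1$ can encode any value. Minimizing the cost of an $\eps$-model over sequences $\bgamma$ loses at most $2\eps$ in the q-MDP. We make no claim about the time this takes, or about policies that use feedback from the simulated state $s_t$.

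\begin{example}\label{ex}
Let $\HX=\rC^d$, let $\dim\HA=1$, and let $\N$ be the identity channel. Let $c=\Pi$ be the projection onto the first $\lfloor d/2\rfloor$ coordinates, and let $\Lambda_u$ be the set of unitary channels. This is a closed system that is to be steered out of a subspace. An instance of odd dimension contains the instance of dimension $d-1$, so it suffices to prove lower bounds for even $d$.
\end{example}

\begin{proposition}\label{det}
In Example~\ref{ex} with $d$ even, an $\eps$-model whose encoding kernel is deterministic has at least $(8\eps)^{-(d^2-1)}$ states.
\end{proposition}

\begin{proof}
Let $\rho$ and $\rho'$ have the same code, and put $\Delta=\rho-\rho'$. The policy that applies $U$ once and then the identity gives $|\tr(U^*\Pi U\Delta)|\le2\eps$. Let $\nu_i$ be the eigenvalues of $\Delta$ and $\nu$ their median. Since $\tr\Delta=0$, the largest $d/2$ eigenvalues sum to $\frac12\sum_i|\nu_i-\nu|$, and $d|\nu|\le\sum_i|\nu_i-\nu|$. Hence that sum is at least $\|\Delta\|_1/4$, and $\|\Delta\|_1\le8\eps$.

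Write $\D=\D(\HX)$ and $n=d^2-1$. The set $\D-\D$ consists of the traceless Hermitian operators of trace norm at most $2$. Thus the closure $B$ of any cell satisfies $B-B\subset4\eps(\D-\D)$. The Brunn--Minkowski inequality gives $\mathrm{vol}(B-B)\ge2^n\mathrm{vol}(B)$, and the Rogers--Shephard inequality \cite{RS} gives $\mathrm{vol}(\D-\D)\le4^n\mathrm{vol}(\D)$. Therefore $\mathrm{vol}(B)\le(8\eps)^n\mathrm{vol}(\D)$.
\end{proof}

For small $\eps$, any improvement on the order $d^2$ must therefore use randomization. The next section limits what randomization can achieve.

\section{A Lower Bound for Finite-State Models}\label{sec3}

We use two standard inequalities. First, a real polynomial $h$ of degree at most $\ell$ in independent standard Gaussians, or in independent uniform signs, satisfies \cite{OD}
\begin{equation}\label{hyp}
\|h\|_q\le(q-1)^{\ell/2}\|h\|_2,\qquad q\ge2.
\end{equation}
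Second, if $0\le f\le e^m$ and $\E f=1$, then H\"older's inequality gives
\begin{equation}\label{hol}
|\E fh|\le e^{m/q}\|h\|_q.
\end{equation}

Let $\Y_\ell$ be the space of real spherical harmonics of degree $\ell$ on the unit sphere of $\R^d$, where $d\ge4$. Let $F_\ell$ denote the component of a function $F$ in $\Y_\ell$. We refer to \cite{AH} for the following facts. The space $\Y_\ell$ is irreducible under the orthogonal group $\mathrm O(d)$, and its dimension is at most $\binom{d+\ell-1}{\ell}$. Every $h\in\Y_\ell$ satisfies $\|h\|_\infty^2\le\dim\Y_\ell\,\|h\|_2^2$. For Haar distributed $U\in\mathrm O(d)$ and unit vectors $z,z'$,
\begin{equation}\label{add}
\E\,F(U^\top z)F(U^\top z')=\sum_{\ell\ge0}\|F_\ell\|_2^2\,P_\ell(\langle z,z'\rangle),
\end{equation}
where $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$.

For a probability density $f$ on $\mathrm O(d)$, define $(\T_fh)(v)=\E[f(U)h(U^\top v)]$. This operator is an $L^2$ contraction and preserves each $\Y_\ell$. The following result bounds how much of a harmonic survives one stage when only limited information about the control is retained. It is proved in the appendix.

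\begin{proposition}\label{contract}
If $f\le e^m$ and $1\le\ell\le m$, then the norm of $\T_f$ on $\Y_\ell$ is at most $(17m/d)^{\ell/2}$.
\end{proposition}

\begin{theorem}\label{lower}
Let $k\ge1$ and $2\eps<W_{k-1}$, and put $\delta=\frac14(1-2\eps/W_{k-1})$. In Example~\ref{ex} with $d$ even,
\[
\ln N_\eps(\Lambda_u)\ \ge\ \frac{\delta}{68}\,d^{1-1/(2k)}-\ln\frac k\delta-4.
\]
\end{theorem}

\begin{proof}
Let $m$ be the largest even integer not exceeding $\frac\delta{68}d^{1-1/(2k)}$. We may assume $m\ge4$, since otherwise the bound is negative. Fix an $\eps$-model with $N$ states.

\emph{Step 1: Three distributions.} Let $E_+$ and $E_-$ be the subspaces of $\R^d$ spanned by the first and the last $d/2$ coordinates, and let $E_0=\R^d$. For $a\in\{+,-,0\}$, define $\rP_a$ as follows. Draw independent Haar matrices $U_1,\dots,U_k\in\mathrm O(d)$ and an independent uniform unit vector $z\in E_a$. The initial state is the pure state
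\[
\psi=(U_k\cdots U_1)^\top z.
\]
The policy applies $U_{t+1}$ at each time $t<k$ and the identity afterwards.

Under all three distributions, $\psi,U_1,\dots,U_{k-1}$ are independent and uniform. Hence the expected costs before time $k-1$ do not depend on $a$, either in the q-MDP or in the model. From time $k-1$ onward, the quantum cost is $1$ under $\rP_+$ and $0$ under $\rP_-$. Given the past, the expected weighted cost of the model over these stages is a function of $(s_{k-1},U_k)$ with values in $[0,W_{k-1}]$. Consequently,
\begin{equation}\label{gap}
W_{k-1}\le2\eps+W_{k-1}(\Delta_++\Delta_-),
\end{equation}
where $\Delta_\pm$ is the total variation distance between the laws of $(s_0,\dots,s_{k-1},U_k)$ under $\rP_\pm$ and $\rP_0$.

\emph{Step 2: Conditioning on the classical path.} For a path $(s_0,\dots,s_{k-1})$, put
\[
\mu_0=\E\,q(s_0|\psi),\qquad \mu_i=\E\,p(s_i|s_{i-1},U),\quad 1\le i<k.
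\]
Under each distribution the path is a Markov chain, with these numbers as its initial and transition probabilities. Call it good if every $\mu_i\ge e^{-m}$. The paths that are not good have total probability at most $kNe^{-m}$.

Fix a good path. The functions $f_0=q(s_0|\,\cdot\,)/\mu_0$ and $f_i=p(s_i|s_{i-1},\,\cdot\,)/\mu_i$ are probability densities bounded by $e^m$. By Bayes' rule, the conditional density of $U_k$ under $\rP_a$ is
\[
H_a(U)=\E_z\,F(U^\top z),\qquad F=\T_{f_{k-1}}\cdots\T_{f_1}f_0,
\]
where $z$ is a uniform unit vector of $E_a$. In particular, $H_0=1$.

Put $f(U)=f_0(U^\top e_1)$. For $h\in\Y_\ell$ we have $|\langle f_0,h\rangle|=|(\T_fh)(e_1)|\le(\dim\Y_\ell)^{1/2}\|\T_fh\|_2$. Applying Proposition~\ref{contract} to the $k$ densities $f,f_1,\dots,f_{k-1}$ gives
\begin{equation}\label{levels}
\|F_\ell\|_2^2\le\dim\Y_\ell\,\Bigl(\frac{17m}d\Bigr)^{k\ell}\le\Bigl(\frac{2ed}\ell\Bigr)^{\ell}\Bigl(\frac{17m}d\Bigr)^{k\ell},\qquad1\le\ell\le m.
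\end{equation}
We also have $\|F\|_2^2\le\|f_0\|_2^2\le e^m$.

\emph{Step 3: The last action.} By \eqref{add},
\[
\|H_\pm-1\|_2^2=\sum_{\ell\ge1}\lambda_\ell\|F_\ell\|_2^2,\qquad\lambda_\ell=\E\,P_\ell(\langle z,z'\rangle),
\]
where $z,z'$ are independent uniform unit vectors in $\R^{d/2}$. For odd $\ell$, symmetry gives $\lambda_\ell=0$. Writing $(x)_i$ for the rising factorial, we have
\[
P_{2i}(x)=(-1)^i\frac{(1/2)_i}{((d-1)/2)_i}\ {}_2F_1\bigl(-i,\,i+\tfrac d2-1;\,\tfrac12;\,x^2\bigr),
\qquad \E\langle z,z'\rangle^{2r}=\frac{(1/2)_r}{(d/4)_r}.
\]
Taking expectations turns the hypergeometric factor into ${}_2F_1(-i,i+\frac d2-1;\frac d4;1)$. By the Chu--Vandermonde identity, this equals $(1-i-d/4)_i/(d/4)_i=(-1)^i$. Hence
\[
\lambda_{2i}=\prod_{r=0}^{i-1}\frac{2r+1}{d-1+2r}\le\Bigl(\frac{2i}d\Bigr)^i,
\]
and this sequence decreases in $i$.

For even $\ell$ with $2\le\ell\le m$, the bound \eqref{levels} and the choice of $m$ now give
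\[
\lambda_\ell\|F_\ell\|_2^2\le\Bigl(4\sqrt d\,(17m/d)^k\Bigr)^\ell\le\delta^\ell.
\]
The terms with $\ell>m$ sum to at most $\lambda_me^m\le(e^2m/d)^{m/2}\le\delta^2$. Since $\delta\le1/4$, we obtain $\|H_\pm-1\|_2^2\le3\delta^2$. The conditional total variation distance on a good path is thus at most $\delta$, and $\Delta_\pm\le\delta+kNe^{-m}$.

By \eqref{gap}, $\Delta_++\Delta_-\ge4\delta$. Therefore $N\ge\delta e^m/k$, which proves the theorem.
\end{proof}

\section{Randomized Approximations of q-MDPs}\label{sec4}

In this section, we show that Theorem~\ref{lower} has the right order for unital dynamics. The model stores two independently compressed copies of a random state vector, one for the ket and one for the bra. For a random vector $u$ with mean $\bar u$, we write $\Cov u=\E\,uu^*-\bar u\bar u^*$. The first ingredient is a quantizer, which is constructed in the appendix.

\begin{proposition}\label{quant}
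There is an absolute constant $C$ such that, for all integers $1\le m\le d$, there is a randomized map $Q:\rC^d\to\rC^d$ with
\[
\E\,Q(u)=u,\qquad\Cov Q(u)\preceq\frac{C(1+\|u\|^2)}m\,I,\qquad\|Q(u)\|^2\le\frac{Cd(1+\|u\|^2)}m.
\]
For each integer $R\ge1$, its values on $\{\|u\|\le R\}$ lie in a fixed set of at most $16Rd^24^m$ vectors.
\end{proposition}

The second ingredient is a linear unravelling, as in quantum trajectory methods. Given a channel $\Phi$ with Kraus operators $K_1,\dots,K_L$, its \emph{random Kraus operator} is $K=\sum_lg_lK_l$, where the $g_l$ are independent and uniform on $\{\pm1,\pm\mathrm i\}$. We take the $K_l$ from the square root of the Choi matrix. They then depend continuously on $\Phi$, and $L$ is the product of the input and output dimensions. Note that $\E\,KXK^*=\Phi(X)$ and $\|K\|\le\sqrt L$.

\begin{lemma}\label{kraus}
If $\Phi(I)\preceq bI$ and $B\succeq0$, then
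\[
\E(\tr KBK^*)^2\le2(\tr B)^2,\qquad\E\|KBK^*\|_2^2\le(1+b)\|B\|_2^2.
\]
\end{lemma}

\begin{proof}
We have $\E[g_i\bar g_jg_l\bar g_r]=\delta_{ij}\delta_{lr}+\delta_{ir}\delta_{jl}-1_{\{i=j=l=r\}}$. In both expansions, the last term makes a nonpositive contribution. The matrix $G_{ij}=\tr(K_iBK_j^*)$ is positive semi-definite with trace $\tr B$. Hence the first expectation is at most $(\tr G)^2+\|G\|_2^2\le2(\tr B)^2$. Since $\sum_lK_l^*K_l=I$, the second is at most $\|\Phi(B)\|_2^2+\|B\|_2^2$. The Kadison--Schwarz inequality gives
\[
\|\Phi^\dagger(Y)\|_2^2\le\tr\Phi^\dagger(Y^*Y)=\tr(\Phi(I)Y^*Y)\le b\|Y\|_2^2.
\]
By duality, $\|\Phi(B)\|_2^2\le b\|B\|_2^2$.
\end{proof}

\begin{theorem}\label{upper}
Let $k\ge1$ and $\eta=\eps-W_k/2>0$. There is a constant $C_{k,\eta}$ such that the following hold for every q-MDP and every $\Lambda$.
\begin{itemize}
\item[(i)] If $\Phi_\gamma(I)\preceq d^{1/k}I$ for all $\gamma\in\Lambda$, then $\ln N_\eps(\Lambda)\le C_{k,\eta}\,d^{1-1/(2k)}$.
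\item[(ii)] Without this assumption, $\ln N_\eps(\Lambda)\le C_{k,\eta}\,d^{1-1/(2\cdot3^{k-1})}$.
\end{itemize}
\end{theorem}

The assumption in (i) holds for unital dynamics. It also holds if $\Phi_\gamma(\rho)=\tr_E(U(\rho\otimes\rho_e)U^*)$ with an environment of dimension at most $d^{1/k}$, because $I\otimes\rho_e\preceq I$.

\begin{proof}
In this proof, $C$ denotes constants that depend only on $k$. It suffices to construct a finite controlled chain, for the times $t<k$, with a real output $Z_t=Z(s_t,\gamma_t)$ such that
\begin{equation}\label{est}
\E Z_t=\tr(c\,\sigma_t),\qquad\E Z_t^2\le C.
\end{equation}
Indeed, run $\lceil C/\eta^2\rceil$ independent copies, and let $\hat c$ be their average output truncated to $[0,1]$. The error at each time $t<k$ is then at most $\eta$. Include a clock in the state, and at time $k$ move to an absorbing state of cost $1/2$. The total error is at most $\eta+W_k/2=\eps$.

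(i) Let $m=\lceil d^{1-1/(2k)}\rceil$ and $x=d/m$, so that $x\ge1$, $x^k\le\sqrt d$, and $d^{1/k}\le4x^2$. Draw a unit eigenvector $\psi$ of $\rho_0$ with probability equal to its eigenvalue. Let $K_t$ be independent random Kraus operators of $\Phi_{\gamma_t}$. The state of the chain is the pair $(u_t,v_t)$ given by
\[
u_0=Q(\psi),\quad v_0=Q(\psi),\quad u_{t+1}=Q(K_tu_t),\quad v_{t+1}=Q(K_tv_t),
\]
where every use of $Q$ has fresh randomness. The output is $Z_t=\operatorname{Re}\langle v_t,c_{\gamma_t}u_t\rangle$. All vectors that occur have norm at most $d^C$. By Proposition~\ref{quant}, the logarithm of the number of states is at most $C(m+\ln d)\le Cm$.

Condition on $\psi$ and on all the $K_t$. Then $u_t$ and $v_t$ are independent and identically distributed, with mean $\psi_t=K_{t-1}\cdots K_0\psi$. Let $\Sigma_t$ be their conditional covariance, and put $A_t=\psi_t\psi_t^*+\Sigma_t$. Since $\E\,\psi_t\psi_t^*=\rho_t$, the output is unbiased. Moreover,
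\begin{equation}\label{var}
\E Z_t^2\le\E\tr(c_{\gamma_t}A_tc_{\gamma_t}A_t)\le\E\|A_t\|_2^2\le2\,\E\|\psi_t\|^4+2\,\E\|\Sigma_t\|_2^2.
\end{equation}
Lemma~\ref{kraus} gives $\E\|\psi_t\|^4\le2^t$, and Proposition~\ref{quant} gives
\[
\Sigma_{t+1}\preceq K_t\Sigma_tK_t^*+\frac Cm\bigl(1+\tr K_tA_tK_t^*\bigr)I.
\]
Define $a_t=1+(\E(\tr A_t)^2)^{1/2}$ and $h_t=(\E\|\Sigma_t\|_2^2)^{1/2}$. Then $a_0\le Cx$ and $h_0\le Cx/\sqrt d$. The pair $(A_t,\Sigma_t)$ is independent of $K_t$, so Lemma~\ref{kraus} yields
\begin{equation}\label{rec}
a_{t+1}\le Cx\,a_t,\qquad h_{t+1}\le(1+d^{1/k})^{1/2}h_t+\frac{Cx\,a_t}{\sqrt d}.
\end{equation}
The coefficient of $h_t$ is at most $3x$. By induction, $a_t\le Cx^{t+1}$ and $h_t\le Cx^{t+1}/\sqrt d\le C$ for $t<k$. This proves \eqref{est}.

(ii) Here we store an operator. If $\|Y\|_1\le R$, the singular value decomposition gives $Y=R\,\E\,uv^*$ for a random pair of vectors of norm at most one. Draw $n=\lceil R^2\rceil$ independent such pairs, and set
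\[
\hat Y=\frac Rn\sum_{i=1}^nQ(u_i)Q(v_i)^*,
\]
where $Q$ has parameter $m\ge\sqrt d$. Then $\E\hat Y=Y$, and $\|\hat Y\|_1\le C_1Rd/m$ for an absolute constant $C_1\ge1$. Given $(u_i,v_i)$, the second moment matrices of $Q(u_i)$ and $Q(v_i)$ have Hilbert--Schmidt norm at most $1+C\sqrt d/m\le C$. As in \eqref{var}, it follows that
\begin{equation}\label{mart}
\E|\tr H(\hat Y-Y)|^2\le CR^2/n\le C\qquad\text{whenever }\|H\|\le1.
\end{equation}

Put $x=d^{1/(2\cdot3^{k-1})}$. At time $t<k$, use the parameters
\[
m_t=\lceil d/x^{3^t}\rceil\ge\sqrt d,\qquad R_t=C_1^t\,x^{(3^t-1)/2}.
\]
The state is $X_t=\hat Y_t$, where $Y_0=\rho_0$ and $Y_{t+1}=\Phi_{\gamma_t}(X_t)$. This is well defined because $\|Y_{t+1}\|_1\le\|X_t\|_1\le C_1R_tx^{3^t}=R_{t+1}$. The logarithm of the number of values of $X_t$ is at most $CR_t^2m_t\le Cd/x$.

Let $Z_t=\operatorname{Re}\tr(c_{\gamma_t}X_t)$. Then $Z_t-\tr(c\,\sigma_t)=\sum_{i\le t}\operatorname{Re}\tr H_i(\hat Y_i-Y_i)$, where $H_i=\Phi_{\gamma_i}^\dagger\cdots\Phi_{\gamma_{t-1}}^\dagger(c_{\gamma_t})$ has norm at most one. The summands are martingale differences, so \eqref{mart} gives \eqref{est}.
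\end{proof}

Combining Theorems~\ref{lower} and \ref{upper}(i), we obtain the exact order for the discounted cost.

\begin{corollary}\label{stair}
Fix $\beta\in(0,1)$, $\eps>0$, and $k\ge1$ with $\beta^k<2\eps<\beta^{k-1}$. Over all $d$-dimensional q-MDPs and sets $\Lambda$ with unital dynamics,
\[
\sup\ \ln N_\eps(\Lambda)=\Theta\bigl(d^{1-1/(2k)}\bigr)\qquad\text{as }d\to\infty.
\]
The same holds over the larger class in Theorem~\ref{upper}(i).
\end{corollary}

Theorem~\ref{lower} also applies when $k$ grows with $d$. If $\beta^{\log_2d}\ge4\eps$, then the choice $k=\lceil\log_2d\rceil$ gives $\ln N_\eps(\Lambda_u)=\Omega(d)$. Thus an effective horizon that is logarithmic in $d$ already forces exponentially many states.

\section{Approximations for Classes of Quantum Policies}\label{sec5}

We now let $\Lambda$ be one of the classes of \cite[Section 5]{SSY}, defined with respect to a fixed orthonormal basis $\{|x\rangle\}$ of $\HX$. For a classical policy, $\gamma(\rho)$ depends only on the diagonal of $\rho$. Hence $d$ states give an exact model, with
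\[
q(x|\rho)=\langle x|\rho|x\rangle,\qquad p(y|x,\gamma)=\langle y|\Phi_\gamma(|x\rangle\langle x|)|y\rangle,\qquad\hat c(x,\gamma)=\langle x|c_\gamma|x\rangle.
\]
The other two classes can require far more.

\subsection{Open-loop Quantum Policies}

Open-loop policies use the set $\Lambda_o$ of channels $\rho\mapsto\rho\otimes\xi$ with $\xi\in\D(\HA)$.

\begin{theorem}\label{open}
Fix the weights, $\eps$, and $k$ with $W_k<2\eps<W_{k-1}$. Over all $d$-dimensional q-MDPs whose open-loop dynamics are unital, with no restriction on $\dim\HA$, the supremum of $\ln N_\eps(\Lambda_o)$ is $\Theta(d^{1-1/(2k)})$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper}(i). For the lower bound, let $\{U_a\}_{a\in\mathsf A}$ be a finite $\eta$-net of the unitary group in operator norm, and define
\[
\N(\sigma)=\sum_a(U_a\otimes\langle a|)\,\sigma\,(U_a^*\otimes|a\rangle),\qquad c=\sum_aU_a^*\Pi U_a\otimes|a\rangle\langle a|.
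\]
Every open-loop action induces a mixture of unitary channels, which is unital. In Example~\ref{ex}, replace each unitary by a nearest $U_a$, and implement it by appending $|a\rangle\langle a|$. This changes the cost by at most $\sum_tw_t\min\{1,(t+1)\eta\}$, which tends to zero with $\eta$. Fix $\eps'>\eps$ with $2\eps'<W_{k-1}$. For small $\eta$, every $\eps$-model of this q-MDP yields an $\eps'$-model of Example~\ref{ex} with the same states. Theorem~\ref{lower} now applies.
\end{proof}

\subsection{Classical-state-preserving Closed-loop Quantum Policies}

These policies use the set $\Lambda_w$ of channels such that $\tr_{\mathsf A}\gamma(|x\rangle\langle x|)=|x\rangle\langle x|$ for all $x$. Every Kraus operator of such a channel maps $|x\rangle$ into $|x\rangle\otimes\HA$ \cite[Section 7.2]{SSY}. It therefore maps sparse vectors to sparse vectors, which allows a model to skip every second compression. The next theorem shows that, for small $\eps$, no further gain in the exponent is possible.

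\begin{theorem}\label{closed}
Fix the weights, $\eps>0$, and $j\ge1$.
\begin{itemize}
\item[(i)] If $W_{2j}<2\eps$ and $\N(I)\preceq bI$, then $\ln N_\eps(\Lambda_w)\le C\,d^{1-1/(2j)}\ln d$. The constant $C$ depends only on $j$, $b$, and $\eps-W_{2j}/2$.
\item[(ii)] There is a constant $\kappa_j>0$, depending only on $j$, with the following property. If $\eps<\kappa_jw_{2j-2}$, then for every sufficiently large $d$ divisible by $4$, some q-MDP with $\dim\HA=1$ and unitary $\N$ satisfies
\[
\ln N_\eps(\Lambda_w)\ge\frac{d^{1-1/(2j)}}{4\ln^2d}.
\]
\end{itemize}
For the horizon $T$, both parts apply with $j=\lceil T/2\rceil$ whenever $\eps<\kappa_j/T$.
\end{theorem}

Taking traces shows that the assumption $\N(I)\preceq bI$ implies $\dim\HA\le b$. Conversely, it holds whenever $\N$ is realized by a unitary interaction with an environment of dimension at most $b/\dim\HA$.

The lower bound uses the following distributions. Fix $O\in\mathrm O(n)$ and $\theta\in(0,1)$. Let $g_1,\dots,g_{2j-1}$ be independent standard Gaussian vectors in $\R^n$. Independently, let $\nu_1,\dots,\nu_{2j}\in\{\pm1\}^n$ have independent entries of mean $\theta$. Under $\rP_1$, put
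\[
\zeta_r=\nu_r\circ\sgn(Og_{r-1})\circ\sgn(g_r),\qquad1\le r\le2j,
\]
where $\circ$ is the entrywise product and the factors involving $g_0$ and $g_{2j}$ are omitted. Under $\rP_0$, the $\zeta_r$ are independent and uniform. In both cases, let $x_1,\dots,x_j\in\{\pm1\}^{2n}$ be uniform and independent of each other and of everything else, and put
\[
z_i=(\zeta_i,\zeta_{2j+1-i}),\qquad y_i=x_i\circ z_i,\qquad1\le i\le j.
\]
The proof of the next result is deferred to the appendix.

\begin{proposition}\label{indist}
Let $\alpha=1-1/(2j)$. There are matrices $O=O_n$ and a number $\theta$, depending only on $j$, for which the following holds. Let $r_1,\dots,r_j$ take values in a set of at most $\exp(n^\alpha/\ln^2n)$ elements. Suppose that $r_1$ is drawn from a kernel given $x_1$, and that each later $r_i$ is drawn from a kernel given $(r_{i-1},y_{i-1},x_i)$. Then the total variation distance between the laws of $(r_1,y_1,\dots,r_j,y_j)$ under $\rP_0$ and $\rP_1$ tends to zero as $n\to\infty$, uniformly over the kernels.
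\end{proposition}

\begin{proof}[Proof of Theorem~\ref{closed}]
(i) We verify \eqref{est} for $t<2j$, with constants depending on $j$ and $b$. Let $m=\lceil d^{1-1/(2j)}\rceil$ and $x=d/m$. Let $\mathcal R$ round the real and imaginary part of each coordinate to an adjacent point of $d^{-1}\mathbb Z$, independently and without bias. This preserves zero coordinates, and $\Cov\mathcal R(u)\preceq d^{-2}I$.

For nonzero $u\in\rC^d$, draw independent indices $i_1,\dots,i_m$ from the distribution $\pi_i=\frac12(|u_i|^2/\|u\|^2+1/d)$. Put
\[
Q'(u)=\mathcal R\Bigl(\frac1m\sum_{l=1}^m\frac{u_{i_l}}{\pi_{i_l}}\,|i_l\rangle\Bigr),\qquad Q'(0)=0.
\]
Then $Q'(u)$ is unbiased, has at most $m$ nonzero coordinates, and has norm at most $2d\|u\|+2$. Its covariance is at most $(2\|u\|^2+1)I/m$.

Let $D_t$ and $M_t$ be independent random Kraus operators of $\gamma_t$ and $\N$. Draw $\psi$ as before, and put $u_0=Q'(\psi)$. For even $t$, let
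\[
u_{t+1}=\mathcal R(D_tu_t)\in\HX\otimes\HA,\qquad u_{t+2}=Q'(M_{t+1}D_{t+1}M_tu_{t+1})\in\HX.
\]
Each transition depends only on the current action, since $M_t$ does not depend on the policy. Define $v_t$ with the same $\psi,D_t,M_t$ and with independent sampling and rounding. The output is $\operatorname{Re}\langle v_t,c_{\gamma_t}u_t\rangle$ at even times and $\operatorname{Re}\langle v_t,\N^\dagger(c_{\gamma_t})u_t\rangle$ at odd times. It is unbiased. Every stored vector has at most $bm$ nonzero coordinates and norm at most $d^C$. The logarithm of the number of states is therefore at most $Cm\ln d$.

Since $\gamma_t(I)\preceq I$ and $\N(I)\preceq bI$, Lemma~\ref{kraus} applies to all the $D_t$ and $M_t$ with constant factors. Define $a_t$ and $h_t$ as in the proof of Theorem~\ref{upper}. For even $t$, the argument for \eqref{rec} gives
\[
a_{t+1}\le Ca_t,\quad h_{t+1}\le C(h_t+1),\quad a_{t+2}\le Cx\,a_{t+1},\quad h_{t+2}\le Ch_{t+1}+\frac{Cx\,a_{t+1}}{\sqrt d}.
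\]
Again $a_0\le Cx$ and $h_0\le Cx/\sqrt d$. The map $Q'$ is used at $j$ of the times before $2j$, so $h_t\le C(1+x^j/\sqrt d)\le C$. The bound \eqref{var} now gives \eqref{est}.

(ii) Let $d=4n$ and $\HX=\rC^2\otimes(\rC^n\oplus\rC^n)$, and take $O$ and $\theta$ from Proposition~\ref{indist}. Let $\N(\rho)=U\rho U^*$ and $c=\frac12(I+I\otimes J)$, where
\[
U=|1\rangle\langle0|\otimes(O\oplus O^\top)+|0\rangle\langle1|\otimes I,\qquad J=\begin{pmatrix}0&O^\top\\O&0\end{pmatrix}.
\]
Start from $|0\rangle\otimes x_1/\sqrt{2n}$, and put $\tau=2j-2$. At the times $0,1,\dots,\tau$, apply to the second factor the diagonal sign matrices given by
\[
y_1,\ x_2,\ y_2,\ \dots,\ x_j,\ y_j.
\]
After time $\tau$, apply the channel that deletes all off-diagonal entries. All of these channels belong to $\Lambda_w$.

Every cost after time $\tau$ equals $1/2$. The cost at time $\tau$ is $(1+\Psi)/2$, where
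\[
\Psi=\frac1n\sum_{i_1,\dots,i_{2j}}\ \prod_{r=1}^{2j}\zeta_r(i_r)\prod_{r=1}^{2j-1}O_{i_{r+1}i_r}.
\]
Under $\rP_0$, its mean is zero. We have $\E[\sgn(g)_l\sgn(Og)_i]=\frac2\pi\arcsin O_{il}$ and $O_{il}\arcsin O_{il}\ge O_{il}^2$. The matrix $(O_{il}^2)$ is doubly stochastic, so
\[
\E_1\Psi\ge\theta^{2j}(2/\pi)^{2j-1}=:4\kappa_j.
\]

The vectors $z_1,\dots,z_{j-1}$ are independent and uniform under $\rP_1$ as well. Indeed, reveal $\zeta_1,\dots,\zeta_{j-1}$ and then $\zeta_{2j},\dots,\zeta_{j+2}$. Each has a fresh uniform factor, namely $\sgn(g_r)$ in the first list and $\sgn(Og_{r-1})$ in the second. Thus the expected costs before time $\tau$ agree under $\rP_0$ and $\rP_1$, both in the q-MDP and in any model. The expected remaining cost of a model is a $[0,1]$-valued function of $(s_\tau,y_j)$. For an $\eps$-model, the two laws of this pair must therefore be at total variation distance at least $2(\kappa_jw_\tau-\eps)>0$. Applying Proposition~\ref{indist} with $r_i=s_{2i-2}$, we conclude that $\ln|\mathsf S|>n^\alpha/\ln^2n\ge d^\alpha/(4\ln^2d)$ for large $d$.
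\end{proof}

\section{Concluding Remarks}

For unital dynamics, randomization lowers the logarithm of the size of a finite-state model from order $d^2$ to order $d^{1-1/(2k)}$, and no $\eps$-model does better in the worst case. Here $k$ is the number of stages that must be resolved at the given accuracy. The policy classes of \cite{SSY} are also separated by this measure. Classical policies need at most $d$ states, while the other two classes can need $\exp(d^{\Omega(1)})$ states.

\subsection{Some Future Research Directions}

We have not determined the exponent for arbitrary non-unital dynamics when $k\ge2$. A strongly dissipative channel can concentrate the quantization noise in a small subspace, and the recursion \eqref{rec} then gives a weaker bound. It would be interesting to know whether such systems really require larger models.

For classical-state-preserving closed-loop policies, a factor $\ln^3d$ separates our bounds, and the lower bound requires a small $\eps$. The accuracies at which the exponent jumps under discounting remain open for this class.

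\section{Appendix}

\subsection{Proof of Proposition~\ref{contract}}

Identify $\Y_\ell$ with the real symmetric traceless tensors of order $\ell$. The two inner products are proportional, and $h\mapsto h(U^\top\cdot)$ becomes $U^{\otimes\ell}$. Fix unit tensors $u,v$ in this space, and define $\varphi(G)=\langle u,G^{\otimes\ell}v\rangle$ for real $d\times d$ matrices $G$. We must bound $|\E f(U)\varphi(U)|$.

Let $G$ have independent standard Gaussian entries, and expand $\E\varphi(G)^2$ by Wick's formula. A pairing within one copy of $\varphi$ contracts two indices of $u$ and gives zero. Each of the remaining $\ell!$ pairings gives one, by symmetry of $u$ and $v$. By \eqref{hyp},
\[
\|\varphi(G)\|_q\le(q-1)^{\ell/2}\sqrt{\ell!}\le(q\ell)^{\ell/2}.
\]

Write $G=UR$ with $R=(G^\top G)^{1/2}$. Then $U$ is Haar distributed and independent of $R$, and the law of $R$ is invariant under orthogonal conjugation. The compression of $\E R^{\otimes\ell}$ to $\Y_\ell$ is symmetric and commutes with $\mathrm O(d)$. By irreducibility, it equals $\kappa I$ for some $\kappa$. Hence $\E[\varphi(G)\,|\,U]=\kappa\,\varphi(U)$.

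To estimate $\kappa$, let $w=(e_1+\mathrm ie_2)/\sqrt2$. Since $w^\top w=0$, the tensor $w^{\otimes\ell}$ is a unit vector in the complexification of $\Y_\ell$. Therefore
\[
\kappa=\E(w^*Rw)^\ell\ge(\E\,w^*Rw)^\ell=(\E r)^\ell,
\]
where $r$ is a uniformly chosen eigenvalue of $R$. We have $\E r^2=d$ and $\E r^4=d(2d+1)\le3d^2$. H\"older's inequality gives $\E r\ge(\E r^2)^{3/2}(\E r^4)^{-1/2}\ge\sqrt{d/3}$.

Conditional expectation contracts $L^q$, so $\|\varphi(U)\|_q\le(3q\ell/d)^{\ell/2}$. Taking $q=2m/\ell\ge2$ in \eqref{hol}, we obtain $|\E f(U)\varphi(U)|\le(6em/d)^{\ell/2}\le(17m/d)^{\ell/2}$. \qed

\subsection{Proof of Proposition~\ref{quant}}

We use Kashin's theorem in the following form \cite{LV}. There are an absolute constant $\kappa$ and a real $d\times2d$ matrix $F$ with $FF^\top=I$ such that every $u\in\R^d$ equals $Fa$ for some $a$ with $\|a\|_\infty\le\kappa\|u\|/\sqrt d$. Choose a prime $n\in[2d,4d]$, and add zero columns so that $F$ has $n$ columns.

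Given $u\in\rC^d$, let $r=\max\{1,\lceil\|u\|\rceil\}$. Write $u=Fa$, where the real and imaginary parts of each $a_i$ are at most $\kappa r/\sqrt d$ in absolute value. Taking the admissible $a$ of least Euclidean norm makes this choice Borel. Round the $a_i$ independently and without bias to $\xi_i\in\kappa r(\pm1\pm\mathrm i)/\sqrt d$. Independently, let $B\subset\mathbb Z_n$ be an arithmetic progression of length $m$ with uniform first term and uniform nonzero difference. A given index lies in $B$ with probability $m/n$, and a given pair of distinct indices with probability $m(m-1)/(n(n-1))$.

Put $\hat a_i=\frac nm\,\xi_i1_{\{i\in B\}}$ and $Q(u)=F\hat a$. Then $\E\hat a=a$. With $\vartheta=\frac{n(m-1)}{m(n-1)}\in[0,1]$, we have
\[
\E\,\hat a\hat a^*=\vartheta\,aa^*+\diag\Bigl(\frac nm\cdot\frac{2\kappa^2r^2}d-\vartheta|a_i|^2\Bigr)\preceq aa^*+\frac{8\kappa^2r^2}m\,I.
\]
Also $\|\hat a\|^2\le32\kappa^2r^2d/m$ and $r^2\le2(1+\|u\|^2)$. The three stated properties follow from $FF^\top=I$. Finally, $Q(u)$ is determined by $r\le R$, by one of at most $n^2\le16d^2$ progressions, and by $2m$ signs. \qed

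\subsection{Proof of Proposition~\ref{indist}}

\emph{Step 1: The matrix.} We choose $O$ so that its submatrices satisfy
\begin{equation}\label{rip}
\|O_{B',B}\|^2\le\frac{40\ell}n\ln\frac{2en}\ell\qquad\text{whenever }|B|+|B'|\le\ell,\quad1\le\ell\le2n.
\end{equation}
To see that this is possible, let $O$ be Haar distributed. For fixed unit vectors $u,v$, we have $\rP(|u^\top Ov|>t)\le2e^{-nt^2/2}$. The norm of a submatrix is at most twice the maximum of $|u^\top Ov|$ over $1/4$-nets, which contain at most $9^\ell$ pairs. There are at most $(2en/\ell)^\ell$ pairs $(B,B')$. With $t^2=\frac{10\ell}n\ln\frac{2en}\ell$, the total failure probability is at most $2\sum_{\ell\ge1}(9e^{-4})^\ell<1$.

\emph{Step 2: Moments.} For a tuple $S=(S_1,\dots,S_j)$ of subsets of $\{1,\dots,2n\}$, let $M(S)=\E_1\prod_iz_i^{S_i}$, where $z^B=\prod_{l\in B}z(l)$. Suppose that $\ell=\sum_i|S_i|\ge1$, and put $L_\ell=\ln(2ejn/\ell)\ge1$. Let $B_r$ be the part of $S$ that indexes $\zeta_r$. By independence,
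\[
M(S)=\theta^\ell\prod_{r=1}^{2j-1}\E\bigl[\sgn(g)^{B_r}\sgn(Og)^{B_{r+1}}\bigr].
\]
The function $\sgn(g)^B$ has $L^2$ norm one. It is odd in each of its variables, so its Hermite components have degree at least $|B|$. Components of different degrees are orthogonal. The correlation between degree-$h$ components in $g_B$ and in $(Og)_{B'}$ is at most $\|O_{B',B}^{\otimes h}\|=\|O_{B',B}\|^h$. By the Cauchy--Schwarz inequality and \eqref{rip}, the $r$th factor has absolute value at most $\varrho^{\max\{|B_r|,|B_{r+1}|\}}$, where $\varrho^2=\min\{1,40\ell L_\ell/n\}$.

From each consecutive pair of blocks, select the one farther from a fixed smallest block. This shows that the exponents sum to at least $\ell-\min_r|B_r|\ge\alpha\ell$. Hence
\begin{equation}\label{mom}
|M(S)|\le\theta^\ell(40\ell L_\ell/n)^{\alpha\ell/2}.
\end{equation}

\emph{Step 3: The likelihood ratio.} Under $\rP_0$, all the $x_i$ and $y_i$ are independent and uniform. Their density under $\rP_1$ is $\sum_SM(S)\prod_ix_i^{S_i}y_i^{S_i}$. Let $\mu_i$ be the $\rP_0$-probability of $r_i$ given $r_1,y_1,\dots,r_{i-1},y_{i-1}$. Under $\rP_0$, given the whole sequence $(r_1,y_1,\dots,r_j,y_j)$, the $x_i$ are independent. The density $f_i$ of $x_i$ is the kernel that generates $r_i$, divided by $\mu_i$. Thus $f_i\le1/\mu_i$, and $f_i$ is determined by the terms of the sequence that precede $y_i$. The likelihood ratio of the sequence is
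\[
\mathcal L=\sum_SM(S)\prod_{i=1}^j\hat f_i(S_i)\,y_i^{S_i},\qquad\hat f(B)=\E[f(x)x^B].
\]

Put $m=2n^\alpha/\ln^2n$. Each event $\{\mu_i<e^{-m}\}$ has $\rP_0$-probability at most $e^{-m/2}$. On this event, replace $f_i$ by the constant $1$, and call the resulting sum $\tilde{\mathcal L}$. The total variation distance is
\begin{equation}\label{tv}
\E_0(1-\mathcal L)_+\le je^{-m/2}+\E_0|\tilde{\mathcal L}-1|.
\end{equation}
From now on, $f_i\le e^m$ for every $i$.

\emph{Step 4: Revealing one vector at a time.} Fix sizes $|S_i|=\ell_i$ with sum $\ell\ge1$. Apply \eqref{hol} and \eqref{hyp} to the degree-$\ell_i$ part of $f_i$, with $q=2+m/\ell$. This gives
\begin{equation}\label{lev}
\Bigl(\sum_{|B|=\ell_i}\hat f_i(B)^2\Bigr)^{1/2}\le e^\ell(1+m/\ell)^{\ell_i/2}.
\end{equation}
With all sets restricted to the fixed sizes, define
\[
Y_i=\max_{S_{i+1},\dots,S_j}\Bigl|\sum_{S_1,\dots,S_i}M(S)\prod_{l\le i}\hat f_l(S_l)\,y_l^{S_l}\Bigr|,\qquad0\le i\le j.
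\]
Thus $Y_0$ is bounded by \eqref{mom}, and $Y_j$ is the absolute value of the contribution of these sizes to $\tilde{\mathcal L}$.

Condition on the terms of the sequence that precede $y_i$. Each sum in $Y_i$ is then a polynomial of degree $\ell_i$ in the uniform vector $y_i$. By \eqref{lev}, its $L^2$ norm is at most $e^\ell(1+m/\ell)^{\ell_i/2}Y_{i-1}$. There are at most $\binom{2jn}\ell\le e^{\ell L_\ell}$ such polynomials. Bound the $q$th power of their maximum by the sum of their $q$th powers, and use \eqref{hyp} with $q=1+L_\ell$. We obtain
\[
\E_0Y_i\le e^{2\ell}\bigl(L_\ell(1+m/\ell)\bigr)^{\ell_i/2}\,\E_0Y_{i-1}.
\]

There are at most $j^\ell$ choices of sizes with sum $\ell$. Iterating over $i$ and using \eqref{mom}, we find
\[
\E_0|\tilde{\mathcal L}-1|\le\sum_{\ell=1}^{2jn}\bigl(je^{2j}\theta\sqrt{A_{n,\ell}}\bigr)^\ell,\qquad
A_{n,\ell}=40\Bigl(L_\ell^2\,(\ell/n)^\alpha+\frac{2L_1^{1+\alpha}}{\ln^2n}\Bigr).
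\]
The first term in $A_{n,\ell}$ is bounded, because $u^\alpha\ln^2(2ej/u)$ is bounded on $(0,2j]$. For fixed $\ell$, it tends to zero as $n\to\infty$. The second term tends to zero because $\alpha<1$. Hence $A_{n,\ell}$ is bounded in terms of $j$ alone for $n\ge2$, and we may fix $\theta$ so that the $\ell$th summand is at most $2^{-\ell}$. By dominated convergence, the sum tends to zero. The bound does not depend on the kernels, so \eqref{tv} proves the proposition. \qed

\end{document}
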